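\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\tail}{\overline\Phi}

\begin{document}

\title{Testing convex hypotheses with the normal sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normal approximation suggests that a test with error probabilities $\alpha$ and $\beta$ needs $(z_\alpha+z_\beta)^2/\delta$ observations, where $\delta$ is a squared distance between the hypotheses. We turn this formula into a finite-sample guarantee. Take two hypotheses generated by finitely many measurable constraints, or two convex hypotheses that are dominated or weakly compact, and let $\alpha,\beta\le0.3$. If $\delta$ is a suitably weighted triangular discrimination and $z_\alpha+z_\beta$ exceeds an absolute constant, then every larger number of independent observations suffices for a randomized test. There is no remainder term and no regularity condition. For smaller $z_\alpha+z_\beta$ the same holds after a fourth-order correction of $\delta$, with an absolute coefficient. We do not compute these two constants. A matching lower bound determines the minimax sample size up to an additive $C(\alpha,\beta)k$, where $k$ is a kurtosis of a nearly closest pair of distributions. The main tool is a version of Chernoff's inequality with the exact normal tail, obtained by shrinking one randomly chosen summand.
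\end{abstract}

\section{Introduction}

Consider a measurable space $\Xcal$ and two nonempty sets $\Pcal$ and $\Qcal$ of probability measures on it, the null and the alternative. When $\Pcal$ is generated by constraints, meaning that prescribed functions have nonpositive mean, \citet{LRR} describe all of its e-variables, and thereby all valid tests based on one observation. They also show that products of these do not account for all e-variables of an i.i.d.\ sample, and they leave that setting open. We take up the quantitative question behind this problem. How many independent observations are needed if the type-I error must be at most $\alpha$ on all of $\Pcal$, and the type-II error at most $\beta$ on all of $\Qcal$?

For two normal laws with unit variance and means $r$ apart, the answer is $(z_\alpha+z_\beta)^2/r^2$, where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal law. Elsewhere this formula is used as an approximation. It is hard to justify for a hypothesis generated by constraints, which typically contains lattice, heavy-tailed and nearly degenerate laws, so that the central limit theorem does not hold uniformly.

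We show that the formula is nevertheless a valid upper bound, once distance is measured correctly. For measures $\mu,\nu$ with densities $p,q$, set
\begin{equation}\label{eq_Delta}
\Delta(\mu,\nu)=\int\frac{(q-p)^2}{wp+(1-w)q},\qquad w=\frac{2z_\alpha+z_\beta}{3(z_\alpha+z_\beta)}.
\end{equation}
Suppose that $\Pcal$ and $\Qcal$ are generated by finitely many constraints, or that they are convex and either dominated or weakly compact. Let $\alpha,\beta\le0.3$. Theorems~\ref{T_main} and~\ref{T_minimax} give a randomized test with these error bounds whenever
\begin{equation}\label{eq_formula}
n>\frac{(z_\alpha+z_\beta)^2}{\inf_{\mu\in\Pcal,\,\nu\in\Qcal}\Delta(\mu,\nu)},
\end{equation}
provided $z_\alpha+z_\beta\ge s_0$. Here $s_0$ is an absolute constant, and one of the two errors may be held at a conventional value. We have not computed $s_0$, but some threshold is necessary. Below it, \eqref{eq_formula} remains sufficient if $\Delta$ is reduced by a fourth-order term.

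The result is sharp to second order. For all $\alpha,\beta\le0.3$, the minimax sample size and the sample size needed for a nearly closest pair $(\mu,\nu)$ both lie within $C(\alpha,\beta)k$ of $(z_\alpha+z_\beta)^2/\Delta(\mu,\nu)$, where $k$ is a kurtosis of that pair (Corollary~\ref{C_lfp}). So if $k$ stays bounded as the hypotheses approach each other, exact validity over both of them costs a bounded number of observations. In the language of \citet{HL}, the deficiency is finite.

Two classical theories address the same question. \citet{HS} obtain an exactly least favorable pair when the hypotheses are described by $2$-alternating capacities, a property that moment constraints generally lack. For general convex hypotheses, \citet{LeCam} and \citet{Birge} bound both errors by the $n$th power of the largest Hellinger affinity; see \citet{GJN} for a convex programming treatment. When likelihood ratios are close to one and $\alpha=\beta$, this bound asks for about $8\log(1/\alpha)/\Delta$ observations instead of $4z_\alpha^2/\Delta$. At $\alpha=0.05$ the numerators are $24.0$ and $10.8$. Our results remove this loss. For pairs of large kurtosis, the Hellinger bound can still be the better one.

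More recently, \citet{VE} have given finite-sample bounds for composite testing, with Berry--Esseen refinements under compactness and full-support assumptions. For means, \citet{RW} and \citet{ZD} construct exactly valid procedures with asymptotic optimality properties, while \citet{Catoni} and \citet{PZ} treat moment classes through M-estimators. \citet{Clerico} shows that predictable products of e-variables form a complete class when finitely many constraints are imposed on conditional laws. Our bound fails in that conditional setting (Example~\ref{ex_conditional}), so it makes real use of independence.

The test sums a bounded function of the observations, after shrinking one summand, chosen with probability proportional to its square, by a uniform factor. This is a sample version of the zero-bias transformation of \citet{GR}. It removes first-order lattice effects without knowledge of the lattice. The bounded function is a second-order refinement of Catoni's influence function. Combining exponential tilting with a normal approximation is a classical way to improve Chernoff bounds, as in \citet{Talagrand}; the difference here is that no remainder is left. The divergences \eqref{eq_Delta} are the blended weight chi-squared distances of \citet{Lindsay}, where the weights $1/3$ and $2/3$ arise from second-order efficiency of estimators.

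\paragraph{Paper outline.}
Section~\ref{S_main} states the main result, Theorem~\ref{T_main}, and reduces it to a tail inequality, which is proved in Section~\ref{S_tail}. Section~\ref{S_convex} specializes to convex and to finitely generated hypotheses. Section~\ref{S_lower} contains the lower bound, and Section~\ref{S_ci} an application to confidence intervals. Section~\ref{S_limits} shows that the threshold, the weight and independence are all needed. Section~\ref{S_summary} lists open problems. Appendix~\ref{S_cited} states the results that we quote.

\paragraph{Notation.}
The standard normal density and upper tail are $\phi$ and $\tail$. Throughout, $\alpha,\beta\in(0,0.3]$ and
\[
a=z_\alpha,\quad b=z_\beta,\quad s=a+b,\quad \theta=\frac as,\quad w=\frac{1+\theta}3,\quad \bar\theta=1-\theta,\quad\bar w=1-w.
\]
Thus $a,b\ge1/2$ and $1/3<w<2/3$. Tests may be randomized. The letter $C$ denotes a constant that may change from line to line.

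\section{The normal sample size formula}\label{S_main}

\begin{definition}
For $\lambda\ge0$ let $f_0(y)=2y+wy^2+\lambda y^4$ and $f_1(y)=2y-\bar wy^2-\lambda y^4$. For measurable $Y\colon\Xcal\to[-3,3]$ put $F(Y;\mu,\nu)=\int f_1(Y)d\nu-\int f_0(Y)d\mu$, and define
\[
\Delta_\lambda(\mu,\nu)=\sup_YF(Y;\mu,\nu),\qquad
\delta_\lambda(\Pcal,\Qcal)=\sup_Y\inf_{\mu\in\Pcal,\,\nu\in\Qcal}F(Y;\mu,\nu).
\]
\end{definition}

Pointwise maximization shows that $\Delta_0=\Delta$, with maximizer $Y=(q-p)/(wp+\bar wq)$. This function takes values in $[-1/w,1/\bar w]\subset[-3,3]$.

The test has two ingredients. First, given $\xi\in\R^n\setminus\{0\}$, draw an index $J$ with probabilities $\xi_j^2/\sum_i\xi_i^2$ and an independent uniform variable $U$ on $[0,1]$, and set
\[
T(\xi)=\sum_{i=1}^n\xi_i-U\xi_J.
\]
Let $T(0)=0$. We may take $T(c\xi)=cT(\xi)$ for all real $c$. Second, for $|y|\le3$ let
\[
\psi_+(y)=\frac1\theta\log\Big(1+\theta y+\frac{\theta w}2y^2\Big),\qquad
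\psi_-(y)=-\frac1{\bar\theta}\log\Big(1-\bar\theta y+\frac{\bar\theta\bar w}2y^2\Big),
\]
\[
\psi(y)=\frac{\psi_+(y)+\psi_-(y)}2+\frac{2y^3}{3s^2}.
\]

\begin{theorem}\label{T_main}
There are absolute constants $s_0$ and $\lambda_0$ for which the following holds. Let $\alpha,\beta\in(0,0.3]$, and set $\lambda=0$ if $s\ge s_0$ and $\lambda=\lambda_0$ otherwise. Let $X_1,\dots,X_n$ be independent, let $Y\colon\Xcal\to[-3,3]$ be measurable, and write $Y_i=Y(X_i)$ and $T=T(\psi(Y_1),\dots,\psi(Y_n))$.
\begin{enumerate}
\item Whatever the laws of the $X_i$,
\begin{equation}\label{eq_two_tails}
\P\Big(2T\ge\sum_i\E f_0(Y_i)+as\Big)\le\alpha,\qquad
\P\Big(2T\le\sum_i\E f_1(Y_i)-bs\Big)\le\beta.
\end{equation}
\item Suppose $F(Y;\mu,\nu)\ge s^2/n$ for all $\mu\in\Pcal$ and $\nu\in\Qcal$. Such a $Y$ exists if $n\delta_\lambda(\Pcal,\Qcal)>s^2$. Reject the null when
\[
2T\ge n\sup_{\mu\in\Pcal}\int f_0(Y)d\mu+as.
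\]
This test rejects with probability at most $\alpha$ if every $X_i$ has its law in $\Pcal$, and accepts with probability at most $\beta$ if every $X_i$ has its law in $\Qcal$.
\end{enumerate}
\end{theorem}

The theorem places no assumption on $\Xcal$, $\Pcal$ or $\Qcal$, and the observations need not be identically distributed. Its proof combines Theorem~\ref{T_tail} below with the following lemma, which is where the value of $w$ matters.

\begin{lemma}\label{L_psi}
There are absolute constants $B,c_0,C_0>0$ such that, for all $|y|\le3$ and $K\ge0$, the number $\psi=\psi(y)$ satisfies $|\psi|\le B$ and
\begin{align*}
\frac{e^{\theta\psi}-1}\theta-\frac{2\psi^3}{3s^2}+\frac Ks\psi^4&\le y+\frac w2y^2+\Big(\frac{C_0(1+K)}s-c_0\Big)y^4,\\
\frac{e^{-\bar\theta\psi}-1}{\bar\theta}+\frac{2\psi^3}{3s^2}+\frac Ks\psi^4&\le-y+\frac{\bar w}2y^2+\Big(\frac{C_0(1+K)}s-c_0\Big)y^4.
\end{align*}
\end{lemma}

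\begin{proof}
Let $d_\pm$ be the arguments of the logarithms in $\psi_\pm$. Both lie in $[1/4,7]$; for instance $d_+\ge1-\theta/(2w)\ge1/4$. We have $\psi_+'=(1+wy)/d_+$ and $\psi_-'=(1-\bar wy)/d_-$. Since $s\ge1$, it follows that $\psi_\pm$ and $\psi$ equal $y+O(y^2)$ with absolute constants. In particular they are bounded.

The identities $\bar w/2-w=-\theta/2$ and $\bar w-w/2=\bar\theta/2$ give
\[
(1+wy)d_--(1-\bar wy)d_+=\tfrac12w\bar wy^3.
\]
Dividing by $d_+d_-$ and integrating from $0$, we get $\psi_+-\psi_-\ge y^4/1764$. Let $e_\theta(x)=(e^{\theta x}-1)/\theta$ and $\psi_0=(\psi_++\psi_-)/2$. On bounded sets $e_\theta'(x)=1+O(|x|)$ and $e_\theta'$ is bounded away from zero, uniformly in $\theta$. Hence, for an absolute $c_0>0$,
\[
e_\theta(\psi_0)\le e_\theta(\psi_+)-c_0y^4=y+\frac w2y^2-c_0y^4,\qquad
e_\theta(\psi)=e_\theta(\psi_0)+\frac{2y^3}{3s^2}+O\Big(\frac{y^4}{s^2}\Big).
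\]
As $\psi^3=y^3+O(y^4)$ and $\psi^4=O(y^4)$, the first inequality follows. The substitution $(y,\theta,w)\mapsto(-y,\bar\theta,\bar w)$ changes the sign of $\psi$ and yields the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_main}]
Let $K$ be the constant of Theorem~\ref{T_tail} for the $B$ of Lemma~\ref{L_psi}. Set $s_0=C_0(1+K)/c_0$ and $\lambda_0=2C_0(1+K)$. The right-hand sides in the lemma are then at most $f_0(y)/2$ and $-f_1(y)/2$.

Apply Theorem~\ref{T_tail} with $z=a$ and $\xi_i=\psi(Y_i)/s$, and multiply the inequality inside the probability by $s$. Since $a^2/s^3\le1/s$, the resulting threshold for $T$ is at most $as/2+\sum_i\E f_0(Y_i)/2$. This is the first bound in \eqref{eq_two_tails}. The second follows in the same way from $z=b$ and $\xi_i=-\psi(Y_i)/s$.

For the second part, let $t_0=\sup_\Pcal\int f_0(Y)d\mu$ and $t_1=\inf_\Qcal\int f_1(Y)d\nu$. The assumption says that $nt_0+as\le nt_1-bs$, so both error bounds follow from \eqref{eq_two_tails}.
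\end{proof}

\section{A Chernoff bound with the normal tail}\label{S_tail}

For independent bounded $\xi_i$ and $z>0$, Chernoff's method shows that $\sum_i\xi_i$ exceeds $z/2+\sum_i\E[e^{z\xi_i}-1]/z$ with probability at most $e^{-z^2/2}$. The next theorem replaces this bound by $\tail(z)$.

\begin{theorem}\label{T_tail}
For every $B>0$ there is $K>0$ such that, for all $z\ge1/2$, all $n$, and all independent $\xi_1,\dots,\xi_n$ with $|z\xi_i|\le B$,
\[
\P\bigg(T(\xi)\ge\frac z2+\sum_{i=1}^n\E\Big[\frac{e^{z\xi_i}-1}z-\frac23\xi_i^3+Kz^2\xi_i^4\Big]\bigg)\le\tail(z).
\]
\end{theorem}

Here is the plan. After exponential tilting, we need an Edgeworth expansion whose error is of the order of the fourth moments. For the plain sum, lattice laws rule this out. Lemma~\ref{L_expansion} shows that it holds for $T$. The cubic term in the theorem then cancels the skewness, and the quartic term absorbs the error.

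In the two lemmas below, $\eta_1,\dots,\eta_n$ are independent with means $m_j$ and variances $\sigma_j^2$. We write $S=\sum_j\eta_j$ and
\begin{equation}\label{eq_moments}
\sigma^2=\sum_j\sigma_j^2,\quad m^2=\sum_jm_j^2,\quad\kappa=\sum_j\E(\eta_j-m_j)^3,\quad L=\sum_j\E\eta_j^4,
\end{equation}
with $\sigma,m\ge0$. Cauchy--Schwarz gives $|\kappa|\le4\sigma\sqrt L$. We put $\ell=\sqrt L/\sigma$ and assume
\begin{equation}\label{eq_standing}
|\eta_j|\le B,\qquad\sigma\ge1/B,\qquad m\le B\sigma,\qquad\ell\le1.
\end{equation}
Constants depend only on $B$.

Let $\varphi_j$ be the characteristic function of $\eta_j$, and set $\varphi=\prod_j\varphi_j$, $\varphi_{(j)}=\prod_{k\ne j}\varphi_k$ and $D=\sum_j(1-|\varphi_j|^2)$. We use two facts repeatedly. First, since $x\le e^{-(1-x^2)/2}$, any product of all but at most three of the $\varphi_j$ has modulus at most $Ce^{-D/2}$. Second, call $Z=\sum_jZ_j$ a \emph{centered sum} if each $Z_j$ is a real, bounded, mean-zero function of $\eta_j$. Since $e^{it\eta_j}$ has variance $1-|\varphi_j(t)|^2$, every centered sum satisfies
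\begin{equation}\label{eq_cov}
\sum_j\big|\E[Z_je^{it\eta_j}]\big|\le\|Z\|_2\sqrt{D(t)}.
\end{equation}
The first lemma follows arguments of \citet{Esseen} and \citet{Halasz}.

\begin{lemma}\label{L_fourier}
Assume \eqref{eq_standing}.
\begin{enumerate}
\item We have $D(t)\ge\sigma^2t^2/3$ for $|t|\le1/\ell$, and $\int_{|t|>1/\ell}e^{-D(t)/4}t^{-2}dt\le CL/\sigma^3$.
\item For every interval $I$ of length $r$ and every centered sum $Z$,
\[
\P(S\in I)\le C\frac{r+\ell}\sigma,\qquad\E\big[|Z|\one_{\{S\in I\}}\big]\le C\|Z\|_2\frac{r+\ell}\sigma.
\]
The same bounds hold if one index is deleted from both $S$ and $Z$.
\item With $\varphi_*(t)=e^{it\E S-\sigma^2t^2/2}(1+\kappa(it)^3/6)$, we have $\int_\R|\varphi\one_{\{|t|\le1/\ell\}}-\varphi_*|dt\le CL/\sigma^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
1: Let $\eta_j'$ be an independent copy of $\eta_j$. Then $D(t)=\sum_j\E[1-\cos t(\eta_j-\eta_j')]\ge\sigma^2t^2-\frac23Lt^4$, which gives the first claim. Also $2D(t)=\sum_j\E|e^{it(\eta_j-\eta_j')}-1|^2$, so $\sqrt D$ is even and subadditive. Let $t_0$ minimize $D$ on a closed interval of length $1/\ell$. On that interval,
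\[
4D(t)\ge D(t-t_0)\ge\sigma^2(t-t_0)^2/3,
\]
so the integral of $e^{-D/4}$ over it is at most $C/\sigma$. Summing over the intervals $\pm[k/\ell,(k+1)/\ell]$, $k\ge1$, gives the bound $C\ell^2/\sigma=CL/\sigma^3$.

2: It suffices to treat $I=[x_0-\ell,x_0+\ell]$. The Fej\'er kernel $G(x)=2(\sin v/v)^2$, with $v=(x-x_0)/(2\ell)$, dominates $\one_I$. Its Fourier transform is bounded by $C\ell$ and vanishes for $|t|>1/\ell$. Expanding the square and using \eqref{eq_cov} gives $|\E[Z^2e^{itS}]|\le C\|Z\|_2^2(1+D)e^{-D/2}$. By part~1, $\E G(S)\le C\ell/\sigma$ and $\E[Z^2G(S)]\le C\|Z\|_2^2\ell/\sigma$. Now apply Cauchy--Schwarz. Deleting an index removes only one more factor from each product.

3: Suppose $|t|\le1/\ell$ and $Lt^4\le1/4$. Then $\sigma_j^2t^2\le1/2$ for all $j$, and Taylor expansion of the logarithm of each centered factor gives
\[
\varphi(t)=\exp\big(it\E S-\sigma^2t^2/2+\kappa(it)^3/6+O(Lt^4)\big).
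\]
Since $|\kappa t^3|\le4\sigma|t|\sqrt{Lt^4}$, we obtain $|\varphi-\varphi_*|\le CLt^4e^{-\sigma^2t^2/8}$. For all other $t$ we have $Lt^4\ge\min(1/4,B^{-2})$, and then $\varphi\one_{\{|t|\le1/\ell\}}$ and $\varphi_*$ each obey this bound. The bound integrates to $CL/\sigma^5\le CL/\sigma^3$.
\end{proof}

Let $M(x)=\tail(x)/\phi(x)=\int_0^\infty e^{-xr-r^2/2}dr$ be the Mills ratio, and put
\[
\Psi(x,\sigma)=-\frac16\int_0^\infty e^{-\sigma r}\phi'''(x+r)dr-\frac12\phi(x).
\]

\begin{lemma}\label{L_expansion}
Assume \eqref{eq_standing}. Uniformly in $\tau\in\R$, with $x=(\tau-\E S)/\sigma$,
\[
\E\big[e^{\tau-S}\one_{\{T(\eta)\ge\tau\}}\big]=\phi(x)M(\sigma+x)+\frac\kappa{\sigma^3}\Psi(x,\sigma)+O\Big(\frac{L+m\sqrt L}{\sigma^3}\Big).
\]
\end{lemma}

\begin{proof}
Call a quantity \emph{negligible} if it is of the order of the stated error. Write $X=S-\tau$, $V=\sum_j\eta_j^2$, $h(y)=e^{-y}\one_{\{y>0\}}$, and $h_j=e^{-X}\int_0^1\one_{\{X>u\eta_j\}}du$. Then
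\begin{equation}\label{eq_hj}
|h_j-h(X)|\le e^B\one_{\{|X|\le|\eta_j|\}}.
\end{equation}
On $\{V>0\}$, the conditional expectation of $e^{-X}\one_{\{T\ge\tau\}}$ given $\eta$ is
\[
h(X)+\frac1V\sum_j\eta_j^2\big(h_j-h(X)\big).
\]

\emph{Step 1: removing the random denominator.} We replace $1/V$ by $1/\sigma^2$. Since $\E V=\sigma^2+m^2$ and $V$ has variance at most $L$, the event $\{V<\sigma^2/2\}$ has probability at most $4L/\sigma^4$. On it, the conditional expectation and its replacement are both bounded. Off it, $|1/V-1/\sigma^2|\le2|V-\sigma^2|/\sigma^4$. For each $j$,
\[
|V-\sigma^2|\le\Big|\sum_{k\ne j}(\eta_k^2-\E\eta_k^2)\Big|+\eta_j^2+\sqrt L+m^2.
\]
Condition on $\eta_j$ and use \eqref{eq_hj} and part~2 of Lemma~\ref{L_fourier}. The error off the event is then at most
\[
\frac C{\sigma^5}\sum_j\E\big[\eta_j^2(|\eta_j|+\ell)(\sqrt L+m^2+\eta_j^2)\big]\le\frac C{\sigma^5}\big(\sigma\sqrt L(\sqrt L+m^2)+L\big),
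\]
which is negligible.

Next we replace $\eta_j^2$ by $W_j=\eta_j(\eta_j-m_j)$. By the same estimates this costs at most $C\sigma^{-3}\sum_j|m_j|\E[|\eta_j|(|\eta_j|+\ell)]\le Cm\sqrt L/\sigma^3$. Now $Z=\sum_jW_j-\sigma^2$ is a centered sum with $\|Z\|_2\le2\sqrt L$, and it remains to evaluate
\begin{equation}\label{eq_linear}
\frac1{\sigma^2}\sum_j\E[W_jh_j]-\frac1{\sigma^2}\E[Zh(X)].
\end{equation}

\emph{Step 2: removing high frequencies.} Write $\zeta=1+it$. The function $g(y)=yh(y)$ equals $(2\pi)^{-1}\int e^{ity}\zeta^{-2}dt$, and $\eta_jh_j=g(X)-e^{-\eta_j}g(X-\eta_j)$. So the first term of \eqref{eq_linear} is
\[
\frac1{2\pi\sigma^2}\int_\R\frac{e^{-it\tau}}{\zeta^2}\sum_j\varphi_{(j)}(t)\,\E\big[(\eta_j-m_j)(e^{it\eta_j}-e^{-\eta_j})\big]dt.
\]
By \eqref{eq_cov}, the sum has modulus at most $C(\sigma\sqrt D+\sigma^2)e^{-D/2}$. By part~1 of Lemma~\ref{L_fourier}, the range $|t|>1/\ell$ is negligible. This is the purpose of the randomization: it supplies the second factor $1/\zeta$.

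In the second term of \eqref{eq_linear}, we may replace $h(X)$ by $h(X)-h(X/\ell)$. Indeed, part~2 of Lemma~\ref{L_fourier}, summed over consecutive intervals of length $\ell$, gives $\E[|Z|h(X/\ell)]\le C\sqrt L\ell/\sigma$. The new function is continuous, and its Fourier transform $1/\zeta-\ell/(1+i\ell t)$ has modulus at most $1/(\ell t^2)$. Moreover $|\E[Ze^{itS}]|\le C\sqrt Le^{-D/4}$ by \eqref{eq_cov}. Thus discarding the range $|t|>1/\ell$ costs $O(L/\sigma^4)$. So does discarding the term $\ell/(1+i\ell t)$ on the remaining range.

Up to negligible terms, \eqref{eq_linear} therefore equals $(2\pi)^{-1}\int_{|t|\le1/\ell}e^{-it\tau}\chi(t)dt$, where
\[
\chi=\frac\varphi\zeta+\frac1{\sigma^2\zeta}\sum_j\varphi_{(j)}\,\E\Big[W_je^{it\eta_j}\Big(\int_0^1e^{-\zeta u\eta_j}du-1\Big)\Big].
\]

\emph{Step 3: low frequencies.} The last expectation is $-\frac\zeta2\E[W_j\eta_j]+O(|\zeta|^2\E\eta_j^4)$. We also have $|\varphi_{(j)}-\varphi|\le C|t|\E|\eta_j|e^{-D/2}$, $\E|W_j\eta_j|\,\E|\eta_j|\le2\E\eta_j^4$, and
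\[
\sum_j\E[W_j\eta_j]=\kappa+2\sum_jm_j\sigma_j^2=\kappa+O(m\sqrt L).
\]
Hence, for $|t|\le1/\ell$,
\[
\chi=\varphi\Big(\frac1\zeta-\frac\kappa{2\sigma^2}\Big)+O\Big(\frac{L+m\sqrt L}{\sigma^2}|\zeta|e^{-\sigma^2t^2/6}\Big),
\]
and the remainder has a negligible integral. The factor multiplying $\varphi$ is bounded by $3$. By part~3 of Lemma~\ref{L_fourier}, we may replace $\varphi$ by $\varphi_*$ and integrate over $\R$. With $\phi_*=\phi-\kappa\phi'''/(6\sigma^3)$, Fourier inversion gives
\[
\int_0^\infty e^{-\sigma r}\phi_*(x+r)dr-\frac\kappa{2\sigma^3}\phi_*(x).
\]
This is the claimed expression up to $O(\kappa^2/\sigma^6)$, which is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_tail}]
Put $\eta_j=z\xi_j$, $S=\sum_j\eta_j$ and $T=T(\eta)$, so that $|T-S|\le B$. We must show that $\P(T\ge\tau)\le\tail(z)$ for
\[
\tau=\frac{z^2}2+\sum_j\E\Big[e^{\eta_j}-1-\frac{2\eta_j^3}{3z^2}+\frac Kz\eta_j^4\Big].
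\]
We choose constants $r_0$, $A$, $\varepsilon_0$, $A'$, $K$ in this order, each depending only on $B$ and its predecessors. The constants $C$ depend only on $B$, and in Step~4 also on $r_0$. We use the standard bound $M(z)\ge z/(1+z^2)\ge1/(5z)$.

\emph{Step 1: large second moments.} Let $v=\sum_j\E\eta_j^2$. For $|y|\le B$ and $K$ large,
\[
e^{y/2}-1-\frac{e^y-1}2=-\frac{(e^{y/2}-1)^2}2\le-\frac{e^{-B}}8y^2,\qquad\frac{|y|^3}{3z^2}\le\frac{e^{-B}}{16}y^2+\frac K{2z}y^4.
\]
Markov's inequality for $e^{S/2}$ gives $\P(T\ge\tau)\le\exp(B/2-e^{-B}v/16)$. This is at most $\tail(z)$ unless $v\le Cz^2$, which we assume from now on.

\emph{Step 2: tilting.} Let $\Lambda(u)=\log\E e^{uS}$, and let $\widetilde\P$ have density $e^{S-\Lambda(1)}$ with respect to $\P$. Under $\widetilde\P$ the $\eta_j$ remain independent, and the law of $(J,U)$ given $\eta$ is unchanged. From here on $m_j,\sigma,m,\kappa,L$ are the quantities \eqref{eq_moments} computed under $\widetilde\P$. The absolute moments of $\eta_j$ under the two measures agree within a factor $e^{2B}$, so $\sigma,m\le Cz$. Set
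\[
\rho=\tau-\Lambda(1)-\frac{z^2}2,\qquad\varepsilon=\frac{L+m\sqrt L}{z^2},\qquad Q=\sqrt{2\pi}\,\widetilde\E\big[e^{\tau-S}\one_{\{T\ge\tau\}}\big].
\]
Then $|\kappa|\le Cz^2\sqrt\varepsilon$ and $\P(T\ge\tau)=\phi(z)e^{-\rho}Q$. Our goal becomes
\begin{equation}\label{eq_goal}
Q\le e^\rho M(z).
\end{equation}

Let $\gamma_j=\E e^{\eta_j}-1$ and $G=\sum_j\gamma_j^2$. Then $\sum_j\gamma_j-\Lambda(1)=\sum_j(\gamma_j-\log(1+\gamma_j))\ge G/C$. Since $\E[\eta_je^{\eta_j}]=\gamma_j+O(\E\eta_j^2)$, we have $m\le C(\sqrt G+\sqrt L)$. Since $e^{\eta_j}/(1+\gamma_j)=1+O(|\eta_j|+\E|\eta_j|)$, we have
\[
\sum_j\E\eta_j^3=\sum_j\widetilde\E\eta_j^3+O(L)=\kappa+O(z^2\varepsilon).
\]
It follows that
\[
\rho\ge-\frac{2\kappa}{3z^2}+\frac GC+\frac{KL}{Cz}-C\varepsilon,\qquad z\varepsilon\le\frac{C(L+\sqrt{GL})}z.
\]
For any given $A'$, the arithmetic--geometric mean inequality and $z\ge1/2$ now show that, for $K$ large,
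\begin{equation}\label{eq_rho_lower}
\rho\ge-\frac{2\kappa}{3z^2}+A'z\varepsilon.
\end{equation}

Because $Q\le\sqrt{2\pi}e^B$, the goal \eqref{eq_goal} holds once $\rho\ge Cz$. If $\varepsilon\ge\varepsilon_0$, this follows from $\rho\ge A'z\varepsilon-C\sqrt\varepsilon$ by taking $A'$ large. So assume $\varepsilon<\varepsilon_0$, where $\varepsilon_0\le\min(1,A^{-2})$, and take $A'\ge2A$. Lowering $\tau$ only increases $\P(T\ge\tau)$. By \eqref{eq_rho_lower} we may therefore redefine $\tau$ so that
\begin{equation}\label{eq_rho}
\rho=-\frac{2\kappa}{3z^2}+A\varepsilon,\qquad\text{and then}\quad|\rho|\le C\sqrt\varepsilon.
\end{equation}
On $[0,1]$ we have $|\Lambda''''|\le CL$. Expanding $\Lambda(0)=0$ around $u=1$ gives $\widetilde\E S-\Lambda(1)=\sigma^2/2-\kappa/6+O(L)$. Thus
\begin{equation}\label{eq_d}
\tau-\widetilde\E S=\frac{z^2-\sigma^2}2+d,\qquad d=\frac\kappa6+\rho+O(z^2\varepsilon),\qquad|d|\le Cz^2\sqrt\varepsilon.
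\end{equation}

\emph{Step 3: small variance.} Suppose $\sigma\le r_0z$, where $r_0\le1/2$. For small $\varepsilon_0$, \eqref{eq_d} gives $\tau-\widetilde\E S\ge z^2/4$. So $T\ge\tau$ forces $S-\widetilde\E S\ge z^2/8$ or $\max_j|\eta_j|\ge z^2/8$. Therefore
\[
Q\le C\Big(\frac{\sigma^2}{z^4}+\frac L{z^8}\Big)\le\frac{C(r_0^2+\varepsilon_0)}z,
\]
and \eqref{eq_goal} holds if $r_0$ and $\varepsilon_0$ are small. This fixes $r_0$.

\emph{Step 4: the main case.} Now $r_0z\le\sigma\le Cz$. If $\varepsilon_0\le r_0^2$, then \eqref{eq_standing} holds under $\widetilde\P$ with a larger constant in place of $B$, and the error in Lemma~\ref{L_expansion} is $O(\varepsilon/z)$. Let
\[
x=\frac{\tau-\widetilde\E S}\sigma,\qquad y=\min(|x|,1),\qquad R=\frac{y\sqrt\varepsilon+\varepsilon}z.
\]
From \eqref{eq_d} we obtain
\begin{equation}\label{eq_sigma}
\frac{|\sigma-z|}z\le C(y+\sqrt\varepsilon),\qquad\sigma+x=\frac{z^2+\sigma^2}{2\sigma}+\frac d\sigma\ge z+\frac d\sigma.
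\end{equation}
Put $I=-M'(z)=1-zM(z)\in(0,z^{-2}]$. The function $M$ is decreasing, with $M''(u)\le2/u^3$ for $u>0$. Also $|d/\sigma|\le Cz\sqrt\varepsilon\le z/2$ for small $\varepsilon_0$. Hence
\[
M(\sigma+x)\le M(z)-\frac{Id}\sigma+\frac{C\varepsilon}z\le M(z)-\frac Iz\Big(\frac\kappa6+\rho\Big)+CR.
\]
The middle term on the right is $O(\sqrt\varepsilon/z)$, and $y^2/3\le1-e^{-x^2/2}\le y$. So
\begin{equation}\label{eq_first}
e^{-x^2/2}M(\sigma+x)\le\Big(1-\frac{y^2}3\Big)M(z)-\frac Iz\Big(\frac\kappa6+\rho\Big)+CR.
\end{equation}

For $\sigma\ge r_0/2$, both $\Psi$ and $\partial_x\Psi$ are bounded, and $|\partial_\sigma\Psi|\le C/\sigma^2$. Integration by parts gives $\sqrt{2\pi}\,\Psi(0,z)=z^2I/6-2/3$. With \eqref{eq_sigma} and $|\kappa|\le Cz^2\sqrt\varepsilon$, this yields
\begin{equation}\label{eq_second}
\sqrt{2\pi}\,\frac\kappa{\sigma^3}\Psi(x,\sigma)\le\frac{I\kappa}{6z}-\frac{2\kappa}{3z^3}+CR.
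\end{equation}
Add \eqref{eq_first} and \eqref{eq_second}. The terms $I\kappa/(6z)$ cancel. By \eqref{eq_rho} and $1-I=zM(z)$,
\[
Q\le\Big(1+\rho-\frac{y^2}3\Big)M(z)-\frac{A\varepsilon}z+CR.
\]
Finally, $CR\le y^2M(z)/3+C'\varepsilon/z$, where $C'$ depends only on $B$ and $r_0$. Taking $A=C'$ gives $Q\le(1+\rho)M(z)\le e^\rho M(z)$.
\end{proof}

\section{Convex and finitely generated hypotheses}\label{S_convex}

To obtain \eqref{eq_formula}, we identify $\delta_\lambda$ with the smallest distance between the hypotheses. Convexity alone does not ensure identities of this kind; see \citet{LRR2} for the case of total variation. We say that $\Pcal$ is \emph{generated by} a measurable $g=(g_1,\dots,g_d)\colon\Xcal\to\R^d$ if it consists of all probability measures under which every $g_i$ is integrable with nonpositive mean.

\begin{theorem}\label{T_minimax}
For every $\lambda\ge0$, one has $\delta_\lambda(\Pcal,\Qcal)=\inf_{\mu\in\Pcal,\nu\in\Qcal}\Delta_\lambda(\mu,\nu)$ in each of the following cases.
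\begin{enumerate}
\item $\Pcal$ and $\Qcal$ are convex and dominated by a $\sigma$-finite measure.
\item $\Pcal$ and $\Qcal$ are convex and weakly compact sets of Borel measures on a metric space.
\item $\Pcal$ and $\Qcal$ are each generated by finitely many constraints, on an arbitrary measurable space.
\end{enumerate}
\end{theorem}

\begin{proof}
Only ``$\ge$'' needs proof. Note that $F$ is concave in $Y$ and affine in $(\mu,\nu)$.

1: Take a dominating probability measure $\bar\mu$. The functions $Y$ form a weakly compact convex subset of $L^2(\bar\mu)$. On it $F$ is norm continuous and concave, hence weakly upper semicontinuous. Apply Theorem~\ref{T_fan}.

2: Apply Theorem~\ref{T_fan} to $-F$, with the compact set $\Pcal\times\Qcal$ and with $Y$ ranging over continuous functions. These suffice in the definition of $\Delta_\lambda(\mu,\nu)$, by density in $L^1(\mu+\nu)$.

3: Let $g$ generate $\Pcal$ and $g'$ generate $\Qcal$. Call a finite mixture of Dirac measures \emph{simple}. By Lemma~\ref{L_simple}, both hypotheses have simple members. Let $\Xcal_0$ be the set of points that occur with positive weight in a simple member of $\Pcal$, and let $\mathcal K$ be the convex cone generated by $g(\Xcal)\cup\R^d_+$. Then $x\in\Xcal_0$ if and only if $-g(x)\in\mathcal K$, that is, if and only if $g(x)$ lies in the subspace $\mathcal K\cap(-\mathcal K)$. So $\Xcal_0$ is measurable, and by Lemma~\ref{L_simple} it carries every $\mu\in\Pcal$. Define $\Xcal_1$ from $\Qcal$ in the same way.

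Apply Theorem~\ref{T_fan} to the product space $[-3,3]^\Xcal$ and the simple members of the two hypotheses. We obtain a function $Y'$, possibly nonmeasurable, and numbers $t_0,t_1$ with $t_1-t_0\ge\inf\Delta_\lambda$, such that $\int f_0(Y')d\mu\le t_0$ and $\int f_1(Y')d\nu\ge t_1$ for all simple $\mu\in\Pcal$ and $\nu\in\Qcal$.

Now use Lemma~\ref{L_simple} and Theorem~\ref{T_LRR} with $\Xcal$ carrying the $\sigma$-algebra of all subsets. They give nonnegative vectors $\pi,\pi'$ such that
\[
f_0(Y')\le G_0:=t_0+\pi\cdot g\ \text{ on }\Xcal_0,\qquad f_1(Y')\ge G_1:=t_1-\pi'\cdot g'\ \text{ on }\Xcal_1.
\]
Set $G_0=\infty$ off $\Xcal_0$ and $G_1=-\infty$ off $\Xcal_1$. Let $Y(x)$ be the least $y\in[-3,3]$ with $f_0(y)\le G_0(x)$ and $f_1(y)\ge G_1(x)$. It exists because $Y'(x)$ qualifies. Being a lower semicontinuous function of $(G_0,G_1)$, $Y$ is measurable for the original $\sigma$-algebra. It satisfies $F(Y;\mu,\nu)\ge t_1-t_0$ on $\Pcal\times\Qcal$.
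\end{proof}

\begin{remark}
The number $\delta_0$ can be computed from e-variables for one observation, that is, from $[0,\infty]$-valued measurable functions with mean at most one under the hypothesis. Indeed,
\[
\delta_0(\Pcal,\Qcal)=\sup\Big\{\frac{1-r_0}w+\frac{1-r_1}{\bar w}\colon\ \bar w\sqrt{r_0h_0}+w\sqrt{r_1h_1}\ge1\text{ on }\Xcal\Big\},
\]
where $r_0,r_1>0$ and $h_0,h_1$ are e-variables for $\Pcal,\Qcal$. Given $Y$, take $r_0h_0=(1+wY)^2$ and $r_1h_1=(1-\bar wY)^2$. Conversely, take $Y=\min\{1/\bar w,(\sqrt{r_0h_0}-1)/w\}$. For finitely generated hypotheses, Theorem~\ref{T_LRR} turns this into a convex program in finitely many variables.
\end{remark}

\begin{example}
Let $\Xcal=\R^d$. Suppose that the covariance matrix is at most the identity, and that the hypotheses place the mean in two convex sets at distance $r>0$. Normal data require $n\ge s^2/r^2$. For $s\ge s_0$, we claim that
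\[
n\ge\frac{s^2}{r^2}+\frac{s^2}4
\]
suffices for all such distributions. By projecting, assume $d=1$, with means at most $0$ and at least $r$. Let $Y$ be $\gamma(x-\bar wr)$ truncated to $[-1/w,1/\bar w]$, where $\gamma>0$. Both $f_0$ and $f_1$ increase on this interval, so the extreme cases have means $0$ and $r$. Truncation lowers $f_0$ and raises $f_1$. Hence $F\ge2\gamma r-\gamma^2(1+r^2/4)$, and the claim follows from Theorem~\ref{T_main} by optimizing $\gamma$. For $\alpha=\beta$, Proposition~2.4 of \citet{Catoni} leads to the same sample size with $2\log(1/\alpha)$ in place of $z_\alpha^2$.

For arbitrary $\alpha,\beta\le0.3$, take real observations with means exactly $0$ and $r\le1$, variance at most one, and fourth central moment at most $k_0$. Truncating to $[-3,3]$ instead, the quartic terms cost at most $16\lambda(k_0+1)\gamma^2r^2$ when $\gamma\le r$. So $n\ge s^2/r^2+s^2(1/4+16\lambda(k_0+1))$ suffices. In both cases the excess over the normal sample size does not depend on $r$.
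\end{example}

\section{Nearly least favorable pairs}\label{S_lower}

Let $n^*(\Pcal,\Qcal)$ be the least number of i.i.d.\ observations for which some test has errors at most $\alpha$ on $\Pcal$ and $\beta$ on $\Qcal$. For $\mu\ne\nu$, take densities $p,q$ with respect to $\bar\mu=w\mu+\bar w\nu$, and let $Y=q-p$. Then $p=1-\bar wY$, $q=1+wY$, and $\Delta=\Delta(\mu,\nu)=\int Y^2d\bar\mu$. The \emph{kurtosis} of the pair is
\[
k=\Delta^{-2}\int Y^4d\bar\mu\ge1.
\]
In this section constants depend only on $\alpha$ and $\beta$.

\begin{theorem}\label{T_lower}
For all $\mu\ne\nu$, we have $n^*(\{\mu\},\{\nu\})\ge s^2/\Delta-Ck$.
\end{theorem}

\begin{proof}
Put $\epsilon=k\Delta\ge\Delta$. We find $C_1,\epsilon_1>0$ such that $n=\lfloor s^2/\Delta-C_1k\rfloor$ observations are too few when $\epsilon\le\epsilon_1$. For $\epsilon>\epsilon_1$ the theorem is trivial with $C=s^2/\epsilon_1$. The shortfall $r=s^2-n\Delta$ lies in $[C_1\epsilon,(C_1+1)\epsilon]$. We choose $\epsilon_1$ after $C_1$, so $r$ and $\epsilon$ are as small as we wish. The implied constants below do not depend on $C_1$.

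On $A=\{|Y|\le1\}$ both densities lie in $[1/3,5/3]$. There, for complex $|u|\le2$, Taylor expansion and $\bar w=(2-\theta)/3$ give
\[
p^{1-u}q^u=(1-u)p+uq-\frac{u(1-u)}2Y^2+\frac{u(1-u)(\theta-u)}6Y^3+O(Y^4).
\]
Off $A$, each term on the right is $O(Y^4)$. Let $N(u)=\int_Ap^{1-u}q^ud\bar\mu$, which is $1+O(\Delta)$ on this disc. Then $H=n\log N$ satisfies $H=H_0+R+O(\epsilon)$, where
\[
H_0(u)=-\frac{u(1-u)}2s^2,\qquad R(u)=u(1-u)\Big(\frac r2+\frac{\theta-u}6\Gamma\Big),\qquad\Gamma=n\int Y^3d\bar\mu=O(\sqrt\epsilon).
\]
By Cauchy's estimates, the same relation holds for the first three derivatives at $\theta$.

Let $\tau=(a^2-b^2)/2$, and from now on write $u=\theta+it$. Fourier inversion gives $\min(e^\tau,e^x)=(2\pi)^{-1}\int e^{ux+(1-u)\tau}(u(1-u))^{-1}dt$. If a test with errors $\alpha,\beta$ existed, we would have
\begin{equation}\label{eq_bayes}
e^\tau\alpha+\beta\ge\int_{A^n}\min(e^\tau p^{\otimes n},q^{\otimes n})\,d\bar\mu^{\otimes n}=\frac1{2\pi}\int_\R\frac{N(u)^ne^{(1-u)\tau}}{u(1-u)}dt.
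\end{equation}

Let the $\eta_j$ be i.i.d.\ copies of $\log(q/p)$ under the probability measure proportional to $\one_Ap^{1-\theta}q^\theta\bar\mu$. In the notation of Section~\ref{S_tail}, $N(u)^n=e^{H(\theta)}\varphi(t)$ and $L=O(\epsilon)$, while $\E S$, $\sigma^2$, $\kappa$ are the first three derivatives of $H$ at $\theta$. So \eqref{eq_standing} holds. By parts~1 and~3 of Lemma~\ref{L_fourier}, replacing $\varphi$ by $\varphi_*$ changes the last integral by $O(\epsilon)$. Since $R$ is a cubic polynomial with coefficients $O(r+\sqrt\epsilon)$, linearizing in them gives
\[
e^{H(\theta)}\varphi_*(t)=e^{H_0(u)}(1+R(u))+O\big((r^2+\epsilon)e^{-t^2/4}\big).
\]
The term $e^{H_0}$ contributes the corresponding Bayes risk for $\mathcal N(0,1)$ against $\mathcal N(s,1)$, which is $e^\tau\alpha+\beta$. Further, $H_0(u)+(1-u)\tau=-b^2/2-s^2t^2/2$. So the term containing $\Gamma$ is odd in $t$ and integrates to zero. The right-hand side of \eqref{eq_bayes} is therefore
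\[
e^\tau\alpha+\beta+\frac{\phi(b)}{2s}r+O(r^2+\epsilon).
\]
For $C_1$ large and then $\epsilon_1$ small, this exceeds $e^\tau\alpha+\beta$, a contradiction.
\end{proof}

Let $\lambda$ be as in Theorem~\ref{T_main}, and suppose $\delta_\lambda=\delta_\lambda(\Pcal,\Qcal)>0$. Call $(\mu,\nu)\in\Pcal\times\Qcal$ \emph{nearly closest} if $1/\delta_\lambda\le1/\Delta_\lambda(\mu,\nu)+1$. Such pairs exist in all three cases of Theorem~\ref{T_minimax}.

\begin{corollary}\label{C_lfp}
For all $\alpha,\beta\in(0,0.3]$, every nearly closest pair satisfies
\[
\frac{s^2}\Delta-Ck\le n^*(\{\mu\},\{\nu\})\le n^*(\Pcal,\Qcal)\le\frac{s^2}\Delta+Ck.
\]
\end{corollary}

\begin{proof}
Only the last inequality remains. Let $t=1/(1+3\lambda k\Delta)$. Since $\mu+\nu\le3\bar\mu$,
\[
\Delta_\lambda\ge F(tY;\mu,\nu)\ge(2t-t^2)\Delta-3\lambda t^4k\Delta^2=\big(2t-t^2-t^3(1-t)\big)\Delta\ge t\Delta.
\]
Thus $1/\delta_\lambda\le1/\Delta+3\lambda k+1$. Theorem~\ref{T_main} gives $n^*(\Pcal,\Qcal)\le s^2/\delta_\lambda+1$.
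\end{proof}

\section{Confidence intervals for affine functionals}\label{S_ci}

In Gaussian models, the accuracy with which a linear functional can be estimated over a convex set is governed by a modulus of continuity \citep{Donoho}. For sampling models, \citet{DL} and \citet{JN} relate it to the Hellinger modulus up to constant factors. Since \eqref{eq_two_tails} holds for all distributions at once, it gives a finite-sample bound with the normal quantiles.

\begin{theorem}
Let $\Pcal$ be convex and dominated, let $\Theta\colon\Pcal\to\R$ be affine, and let $\alpha,\beta,\lambda$ be as in Theorem~\ref{T_main}. Suppose that
\[
\omega=\sup\{\Theta(\nu)-\Theta(\mu)\colon\mu,\nu\in\Pcal,\ \Delta_\lambda(\mu,\nu)\le s^2/n\}
\]
is finite. Then there is a randomized statistic $\widehat\Theta$ such that, for $n$ i.i.d.\ observations from any $\mu\in\Pcal$,
\[
\P\big(\Theta(\mu)<\widehat\Theta\big)\le\alpha,\qquad\P\big(\Theta(\mu)>\widehat\Theta+\omega\big)\le\beta.
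\]
\end{theorem}

\begin{proof}
The function $\Delta_\lambda$ is jointly convex and vanishes on the diagonal. So $\omega$ is a nonnegative, nondecreasing, concave function of the bound $s^2/n$, and it has a supergradient $\gamma\ge0$ there. This means that $\Theta(\nu)-\Theta(\mu)\le\omega+\gamma(\Delta_\lambda(\mu,\nu)-s^2/n)$ for all $\mu,\nu\in\Pcal$. As in case~1 of Theorem~\ref{T_minimax}, there is a single $Y$ for which this holds with $F(Y;\mu,\nu)$ in place of $\Delta_\lambda(\mu,\nu)$. With $c=\sup_\mu(\gamma\int f_0(Y)d\mu-\Theta(\mu))$, we get, for every $\mu\in\Pcal$,
\[
\gamma\int f_0(Y)d\mu-c\le\Theta(\mu)\le\gamma\int f_1(Y)d\mu-c-\frac{\gamma s^2}n+\omega.
\]
Take $\widehat\Theta=\gamma(2T-as)/n-c$ and apply \eqref{eq_two_tails}.
\end{proof}

Conversely, an interval of length $\omega'$ with these two error bounds yields a test for any pair with $\Theta(\nu)-\Theta(\mu)>\omega'$. By Theorem~\ref{T_lower}, it requires at least $s^2/\Delta-Ck$ observations for each such pair.

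\section{What cannot be changed}\label{S_limits}

\begin{example}[The threshold]\label{ex_erasure}
Let $\alpha=\beta=\tail(z)$. Let $\mu$ and $\nu$ put mass $1-\epsilon$ at $0$, and the remaining mass at $-2$ and $2$, respectively. Then $\Delta=4\epsilon$, and the minimax error is $(1-\epsilon)^n/2$. With $n\Delta=s^2$, this tends to $e^{-z^2}/2$. For $z=1.2$ the limit exceeds $0.118$, while $\tail(z)<0.116$. Hence $s_0>2.4$.

The locally equivalent Hellinger expression $4\int(\sqrt p-\sqrt q)^2$ equals $8\epsilon$ here. Using it in \eqref{eq_formula} would give the limiting error $e^{-z^2/2}/2$, which exceeds $\tail(z)$ for every $z>0$.
\end{example}

\begin{example}[The weight]
Let $\mu,\nu$ be Bernoulli with parameters $1/4$ and $1/4+t$. As $t\to0$, the kurtosis is bounded and $1/\Delta=3/(16t^2)+\bar w/(2t)+O(1)$. Replacing $w$ by $w'\ne w$ lowers this by $(w'-w)/(2t)+O(1)$. By Theorem~\ref{T_lower}, for one sign of $t$ the modified formula falls short by order $\sqrt n$ observations. So the weight in \eqref{eq_Delta} is the only possible one.
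\end{example}

\begin{example}[Independence]\label{ex_conditional}
Let $\alpha=\beta=\tail(z)$ with $2z\ge s_0$, and let $\epsilon=z^2/n$. Let $\mu_1(\pm1)=(1\mp\sqrt\epsilon)/2$, let $\nu_1$ be its reflection, and let $(\mu_2,\nu_2)$ be the pair of Example~\ref{ex_erasure}. Take for $\Pcal$ and $\Qcal$ the convex hulls of $\{\mu_1,\mu_2\}$ and $\{\nu_1,\nu_2\}$. The odd function with $Y(1)=2\sqrt\epsilon$ and $Y(2)=2$ has $F=s^2/n$ on $\Pcal\times\Qcal$. So both errors can be held to $\alpha$ for independent data.

Suppose instead that only the conditional law of each observation given the past must lie in the hypothesis. If the first pair is always used, the Bayes error for equal priors tends to $\alpha$, by the central limit theorem. The last $\lfloor1/\epsilon\rfloor$ observations alone have limiting Bayes error $\tail(1)<0.16$ under the first pair, and $e^{-1}/2>0.18$ under the second. Switch to the second pair for these observations whenever the posterior at that time is within $0.005$ of $1/2$. This event has a positive limiting probability. On it the conditional Bayes error rises by at least $0.01$, because the Bayes error is $1$-Lipschitz in the prior. So for large $n$, no test has both errors at most $\alpha$.
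\end{example}

\section{Summary and open problems}\label{S_summary}

For finitely generated hypotheses, and for convex hypotheses that are dominated or weakly compact, we have shown that the normal sample size formula is a nonasymptotic guarantee. It applies for $\alpha,\beta\le0.3$, with a fourth-order correction when $z_\alpha+z_\beta<s_0$. It is accurate up to a constant times the kurtosis of a nearly closest pair.

The main open problem is to find the best $s_0$ and $\lambda_0$. Our proof does not give useful numerical values. In particular, we do not know whether the uncorrected formula holds at $\alpha=\beta=0.05$. It would also be interesting to have an analog for alternatives that surround the null, where chi-squared quantiles should replace normal ones, and an analog for sequential tests of independent data.

\appendix

\section{Results used from the literature}\label{S_cited}

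\begin{theorem}[\citealp{Fan}]\label{T_fan}
Let $A$ be a compact convex subset of a Hausdorff topological vector space, and $A'$ a convex subset of a vector space. Let $G\colon A\times A'\to\R$ be concave and upper semicontinuous in its first argument and convex in its second. Then $\max_A\inf_{A'}G=\inf_{A'}\max_AG$.
\end{theorem}

The next two statements hold on any measurable space. They are the bounded case of Theorem~3.1, and Lemma~9.3, of \citet{LRR}.

\begin{theorem}\label{T_LRR}
Let $\Pcal$ be generated by $g\colon\Xcal\to\R^d$. If a bounded measurable $f$ has nonpositive mean under all $\mu\in\Pcal$, then there is $\pi\in\R^d_+$ such that $f\le\pi\cdot g$ almost surely under every $\mu\in\Pcal$.
\end{theorem}

\begin{lemma}\label{L_simple}
Given a probability measure and finitely many integrable functions, some finite mixture of Dirac measures assigns the same means to all of them.
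\end{lemma}

\end{document}
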